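\documentclass[reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{examp}{Example}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title[Quick Simulation Random Fields: A Short Proof]{Marginals and Covariances of Quick Simulation Random Fields: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu, Kouritzin and Newton constructed discrete random fields that can be sampled in one pass and have prescribed marginals and prescribed covariances between nearby sites. We give a short proof of their main proposition. It rests on one observation: adding a multiple of a certain function to a probability mass function shifts its mean and preserves its mass. At the site being simulated, this reduces the proposition to two expectations involving the shift. At the earlier sites, it evaluates both expectations. No two-site distribution is computed. The proof also applies when part of the field is known, whatever the law of that part.
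\end{abstract}

\maketitle

\section{Introduction}\label{se:intro}

Discrete random fields are standard models for images and other spatial data, and much of their use depends on being able to sample them. The usual tool is a Markov chain method such as the Gibbs sampler, which visits every site many times and in general reaches the target law only in the limit; see \cite{Winkler}.

When only the marginal probability mass functions (pmfs) and some covariances are specified, one visit to each site can be enough. Wu, Kouritzin and Newton \cite[Proposition 2.1]{WKN} gave explicit conditional probabilities that reproduce these data whenever they lie in $[0,1]$. Their fields have been applied to CAPTCHA generation \cite{KNW13} and character recognition \cite{KNW14}, and a variant on the completed graph is studied in \cite{K15}.

The proof in \cite[Section 6]{WKN} is written for the case where no site is known in advance, and it consists of three computations. The first finds the marginal at a new site $s$. The second finds the joint pmf at $s$ and an earlier site $t$, by isolating the summand that belongs to $t$, showing that the other summands cancel, and inserting the marginal already found at $t$. The third evaluates a mixed moment about auxiliary means and converts it to a covariance. We know of no simpler proof in the literature, although we have consulted \cite{KNW13,KNW14,K15} only in abstract.

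In this paper, we read the conditional pmf at $s$ as the target pmf with its mean shifted by a random amount $W$. The marginal and the covariances $\beta_{s,t}$ are then correct as soon as
\begin{equation}\label{eq:moments}
E[W]=0,\qquad E[WX_t]=\beta_{s,t}.
\end{equation}
These two equations are the coefficients of $\varepsilon$ in the mass and the means of a product of pmfs whose means have been shifted by $\varepsilon\beta_{s,t}$. The joint pmf, the cancellation of cross terms and the change of centre all drop out. The marginal at $t$ is never used either, so known sites need no separate treatment.

The construction is due to \cite{WKN}, and our tools are classical. Perturbing a product law by terms of zero mass goes back to Bahadur \cite{Bahadur} and Sarmanov \cite{Sarmanov}. Matching covariances one variable at a time through the conditional mean is the principle of Qaqish's conditional linear family \cite{Qaqish} for binary variables. Differentiating mass and mean along a family of laws is the score function argument familiar from the Cram\'er--Rao inequality. What we add is the recognition that the formula of \cite{WKN} consists of the same mean shift used twice.

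Section \ref{se:notation} fixes notation and states the result, Proposition \ref{prop:main}. Section \ref{se:algorithm} describes the sampler in terms of the shift, and Section \ref{se:constraints} examines the hypothesis. The whole proof is in Section \ref{se:appendix}, the Appendix; it uses neither those two sections nor any cited result.

\section{Notation and Background}\label{se:notation}

Let $S$ be a finite set of \textbf{sites}, each with a finite \textbf{state space} $\mathbf{X}_s\subset\mathbb{R}$. For $A\subseteq S$, write $\mathcal{X}_A=\prod_{s\in A}\mathbf{X}_s$ and let $X_A$ be the projection of $\mathcal{X}_S$ onto $\mathcal{X}_A$. Empty sums are $0$, empty products are $1$, and $\mathcal{X}_\emptyset$ is a single point. The sites to be simulated form a set $H\subseteq S$, and those of $H^C=S\setminus H$ are \textbf{known}.

\begin{defn}
A \textbf{setup} for $H$ is an enumeration $s_1,\dots,s_n$ of $H$ together with \textbf{base sets} $A_{s_i}\subseteq S_{i-1}$, where $S_i=H^C\cup\{s_1,\dots,s_i\}$.
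\end{defn}

In the \emph{valid setups} of \cite{WKN}, the sites form a connected graph and $A_{s_i}$ is a connected component of the set of neighbors of $s_i$ in $S_{i-1}$, with $A_{s_1}=\emptyset$ if $H=S$. Every valid setup is a setup, and we shall not need the graph.

For a real function $p$ on $\mathbf{X}_s$, of any sign, call $\sum_x p(x)$ its \textbf{mass} and $\mu_p=\sum_x xp(x)$ its \textbf{mean}. Each site carries a target pmf $\pi_s$ and two auxiliary pmfs $\hat\pi_s$ and $\tilde\pi_s$, the last with variance $\sigma^2_{\tilde\pi_s}>0$. The target covariances are real numbers $\beta_{s,t}$, for $s\in H$ and $t\in A_s$. Put
\begin{align}
g_s(x)&=\frac{\tilde\pi_s(x)(x-\mu_{\tilde\pi_s})}{\sigma^2_{\tilde\pi_s}} &&(s\in S),\label{eq:g}\\
h_s(x_{A_s})&=\sum_{t\in A_s}\beta_{s,t}\,g_t(x_t)\prod_{u\in A_s\setminus\{t\}}\hat\pi_u(x_u) &&(s\in H).\label{eq:h}
\end{align}

\begin{lem}[Mean shift]\label{lem:shift}
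If $p$ is a pmf on $\mathbf{X}_s$ and $w\in\mathbb{R}$, then $p+wg_s$ has mass $1$ and mean $\mu_p+w$.
\end{lem}

In the next statement, $0/0$ is read as $0$ and any other quotient by $0$ is undefined.

\begin{prop}\label{prop:main}
Fix a setup for $H$ and any law $\nu$ for $X_{H^C}$. For $s=s_1,\dots,s_n$ in turn, prescribe
\begin{equation}\label{eq:rule}
\Pi(X_s=x_s\mid X_{A_s}=x_{A_s})
=\pi_s(x_s)+g_s(x_s)\,\frac{h_s(x_{A_s})}{\Pi(X_{A_s}=x_{A_s})},
\end{equation}
where the denominator is computed from $\nu$ and the preceding steps. Assume that at each step the right side is defined and lies in $[0,1]$ for all $x_s\in\mathbf{X}_s$ and $x_{A_s}\in\mathcal{X}_{A_s}$. Then there is a probability measure $\Pi$ on $\mathcal{X}_S$, consistent with $\nu$ and \eqref{eq:rule}, under which $X_s$ has pmf $\pi_s$ and
\[
\cov(X_s,X_t)=\beta_{s,t}\qquad\text{for all } s\in H,\ t\in A_s.
\]
Moreover, the conditional law of $X_{s_i}$ given $X_{S_{i-1}}$ depends only on $X_{A_{s_i}}$.
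\end{prop}

\begin{rem}
For $H=S$, rule \eqref{eq:rule} is formula (2.3) of \cite{WKN}, abbreviated by means of \eqref{eq:g} and \eqref{eq:h}. Their assumptions of connectedness, $|S|>2$ and $\pi_s>0$ are not needed. Allowing $0/0$ only weakens the hypothesis.
\end{rem}

\begin{rem}\label{rem:conditional}
For $H\ne S$, the denominator printed in \cite{WKN} is conditioned on the known configuration, say $X_{H^C}=y$. This is the case of Proposition \ref{prop:main} in which $\nu$ is the point mass at $y$. If the hypothesis holds for each possible $y$, the conclusions also hold after averaging over $y$, because the equations $\Pi(X_s=x)=\pi_s(x)$ and $E[(X_s-\mu_{\pi_s})X_t]=\beta_{s,t}$ are linear in $\Pi$. The known sites keep their given marginals, and projection gives the measure on the sites $H\cup\bigcup_i A_{s_i}$ considered in \cite{WKN}. Thus Proposition \ref{prop:main} contains \cite[Proposition 2.1]{WKN} for every $H$.
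\end{rem}

Under a point mass the known states are constant, so the hypothesis in Remark \ref{rem:conditional} can hold only if $\beta_{s,t}=0$ for every known $t\in A_s$. To obtain nonzero covariances with known sites, one should take $\nu$ to be their actual law and leave the denominator unconditioned. Using the conditioned denominator only at configurations that agree with $y$ gives the wrong answer.

\begin{examp}
Let $S$ be the path $1,2,3$, with $H=\{3\}$ and $A_3=\{2\}$. Let all state spaces be $\{-1,1\}$ and all pmfs, including $\nu$, be uniform, so that $g_s(x)=x/2$. Take $\beta_{3,2}=\beta\in(0,1]$. The denominator in \eqref{eq:rule} is $\frac12$, and the rule $\frac12+\frac12\beta x_2x_3$ gives covariance $\beta$. Conditioning on the known states turns the denominator into $1$, and the resulting rule $\frac12+\frac14\beta x_2x_3$ gives covariance $\beta/2$.
\end{examp}

\section{Algorithm for Simulating Random Fields}\label{se:algorithm}

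In our notation, the sampler of \cite[Section 3]{WKN} computes one shift per site. Start from a sample of $\nu$, and for $s=s_1,\dots,s_n$ do the following.
\begin{enumerate}
\item At the configuration $x_{A_s}$ already obtained, find $\Pi(X_{A_s}=x_{A_s})$ by marginalizing the law of the known and previously simulated sites.
\item Set $w=h_s(x_{A_s})/\Pi(X_{A_s}=x_{A_s})$.
\item Draw $X_s$ from $\pi_s+wg_s$.
\end{enumerate}

\section{Algorithm Properties and Constraints}\label{se:constraints}

The hypothesis of Proposition \ref{prop:main} says that no shift is too large. Since $\tilde\pi_s$ has positive variance, $g_s$ takes both signs, and we may put
\[
a_s=\min_{x:\,g_s(x)>0}\frac{\pi_s(x)}{g_s(x)},\qquad
b_s=\min_{x:\,g_s(x)<0}\frac{\pi_s(x)}{|g_s(x)|}.
\]

\begin{cor}\label{cor:range}
Suppose the steps before site $s$ have been carried out. The hypothesis of Proposition \ref{prop:main} holds at $s$ if and only if, for every $x_{A_s}$,
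\[
-a_s\,\Pi(X_{A_s}=x_{A_s})\le h_s(x_{A_s})\le b_s\,\Pi(X_{A_s}=x_{A_s}).
\]
\end{cor}

\begin{proof}
By Lemma \ref{lem:shift}, $\pi_s+wg_s$ has mass $1$. Its values therefore lie in $[0,1]$ exactly when they are nonnegative, that is, when $-a_s\le w\le b_s$. At a configuration of probability zero, both conditions say that $h_s$ vanishes.
\end{proof}

Configurations of probability zero cannot be left out of the hypothesis.

\begin{examp}
Let $H=S=\{1,2,3\}$, $A_2=\{1\}$ and $A_3=\{1,2\}$, with all pmfs uniform on $\{-1,1\}$. The choice $\beta_{2,1}=1$ makes $X_1=X_2$. If $\beta_{3,1}=-\beta_{3,2}=\frac12$, then $h_3=(x_1-x_2)/8$, so the right side of \eqref{eq:rule} at site $3$ equals $\frac12$ on every configuration that occurs. Yet $X_3$ cannot have different covariances with $X_1$ and $X_2$.
\end{examp}

\section{The Appendix}\label{se:appendix}

\begin{proof}[Proof of Lemma \ref{lem:shift}]
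By the definitions of $\mu_{\tilde\pi_s}$ and $\sigma^2_{\tilde\pi_s}$, we have $\sum_x g_s(x)=0$ and $\sum_x xg_s(x)=\sum_x(x-\mu_{\tilde\pi_s})g_s(x)=1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Write $w_s(x_{A_s})$ for the quotient in \eqref{eq:rule}. The function $\pi_s+w_s(x_{A_s})g_s$ is nonnegative by hypothesis and has mass $1$ by the lemma. Drawing $X_{H^C}$ from $\nu$, and then each $X_s$ in turn from this pmf, therefore defines a law $\Pi$ with the stated conditional probabilities.

Fix $s\in H$, and put $A=A_s$ and $W=w_s(X_A)$. For real $\varepsilon$, consider
\[
Q_\varepsilon(x_A)=\prod_{u\in A}\bigl(\hat\pi_u(x_u)+\varepsilon\beta_{s,u}\,g_u(x_u)\bigr).
\]
By the lemma, the factor at $u$ has mass $1$ and mean $\mu_{\hat\pi_u}+\varepsilon\beta_{s,u}$. Hence
\[
\sum_{x_A}Q_\varepsilon(x_A)=1,\qquad
\sum_{x_A}x_t\,Q_\varepsilon(x_A)=\mu_{\hat\pi_t}+\varepsilon\beta_{s,t}\quad(t\in A).
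\]
The coefficient of $\varepsilon$ in $Q_\varepsilon(x_A)$ is $h_s(x_A)=w_s(x_A)\,\Pi(X_A=x_A)$. Comparing coefficients of $\varepsilon$ thus gives \eqref{eq:moments}: $E[W]=0$ and $E[WX_t]=\beta_{s,t}$.

Given $X_A$, the state $X_s$ has pmf $\pi_s+Wg_s$, whose mean is $\mu_{\pi_s}+W$ by the lemma. So $X_s$ has pmf $\pi_s+E[W]g_s=\pi_s$, and for $t\in A$,
\[
\cov(X_s,X_t)=E[(X_s-\mu_{\pi_s})X_t]=E[WX_t]=\beta_{s,t}.\qedhere
\]
\end{proof}

\end{document}
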